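# Quantile Matrix Completion: Concave Regularization and a Fourth-Root Threshold for the Strong Oracle Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Wang and Zhou (2022) conjectured that convolution smoothing and multi-step convex relaxation of a concave penalty yield oracle guarantees for quantile matrix completion. We prove this and identify the signal strength that it requires. The target is a bounded, $\mu$-incoherent $d\times d$ matrix of rank $r$ with smallest nonzero singular value $\sigma$, and each entry is observed with probability $p$. The errors are independent, with Lipschitz densities that are bounded below at zero and may differ across entries. The penalty is mildly concave and suitably tuned.

If $dp\gg\mu r\log d$ and $\sigma\gg\sqrt{d/p}$, the procedure matches the Frobenius error of the rank-constrained oracle, including its constant. If $dp\gtrsim\mu^4(r\log d)^5$ and $\sigma\gtrsim(r^{1/4}+\sqrt{\log d})\sqrt{d/p}$, the oracle is the only stationary point of the nonconvex objective, and the iterates converge to it geometrically. Neither result involves a condition number or a moment of the errors. The term $r^{1/4}$ can be removed when all error densities agree at zero. In general it cannot, even for Gaussian errors. The weak and strong oracle properties therefore have polynomially different signal thresholds.

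## 1 Introduction

Partially observed data matrices often contain outliers, and their noise level varies from entry to entry. Quantile regression accommodates both features. One assumes that the matrix of $\tau$-th quantiles has low rank and leaves the rest of each distribution unspecified.

Nuclear-norm penalization is the usual convex method for this problem. Elsener and van de Geer (2018), Alquier, Cottet and Lecué (2019) and Belloni et al. (2023) derived its convergence rates for robust and quantile losses. Like the Lasso, it shrinks strong signals, and these rate bounds do not show that it performs as well as an estimator that knows the rank.

For sparse vectors, Tan, Wang and Zhou (2022) removed the shrinkage by combining convolution smoothing (Fernandes, Guerre and Horta, 2021) with iteratively reweighted $\ell_1$-penalization. They proved a weak oracle property, that the estimator attains the oracle rate. Under additional design and growth conditions they proved a strong oracle property, that it equals the oracle estimator. Both hold at the same order of signal strength. Their discussion section conjectures that the approach extends to quantile matrix regression and quantile matrix completion.

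The closest results for matrices are the following.

- For Gaussian errors, Chen et al. (2019) obtained the exact risk of a debiased nuclear-norm estimator. Their sample size is superlinear in the rank and polynomial in the condition number $\kappa_*$.
- Wang and Fan (2022) treated errors with finite variance by a nonconvex Huber method with known rank. They require $dp\gtrsim\kappa_*^6\mu^2r^4\log^2d$ and, at unit noise level, $\sigma\gtrsim\kappa_*^2\mu^{1/2}r\log d\,\sqrt{d/p}$.
- Chen, Dolado and Gonzalo (2021) studied fully observed quantile factor models of fixed rank.
- Miao, Pan and Sun (2016) and Gui, Han and Gu (2016) studied corrected or concave spectral penalties for least squares.
- Recent sharp sample-size results, such as Cai, Lu and You (2026) and Hariri (2026), concern exact recovery from noiseless entries.

This paper proves the completion part of the conjecture. Write $\omega=\sqrt{d/p}$ for the noise level in operator norm. Under the regularity conditions of Section 4, we obtain three results.

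1. The multi-step estimator is first-order equivalent to the oracle when $dp\gg\mu r\log d$ and $\sigma\gg\omega$. The order $\mu r\log d$ is needed even for noiseless completion (Candès and Tao, 2010).
2. When $dp\gtrsim\mu^4(r\log d)^5$ and $\sigma\gtrsim(r^{1/4}+\sqrt{\log d})\,\omega$, the oracle is the unique stationary point in the whole matrix space. The iterates converge to it and recover the rank exactly.
3. The term $r^{1/4}$ is necessary for the second conclusion, uniformly over the model, for the mildly concave penalties we consider.

The fourth root comes from the curvature of the set of rank-$r$ matrices. Curvature can give the oracle a second-order bias of size $\omega^2/\sigma$ in each of $r$ directions. The score multiplies this bias entrywise by the error densities, which can concentrate it into one singular direction of size $\sqrt r\,\omega^2/\sigma$. The penalty level must exceed this quantity and stay below $\sigma$. This forces $\sigma\gtrsim r^{1/4}\omega$.

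The main technical step is a restricted strong convexity inequality that holds around the data-dependent oracle and has no additive tolerance. Its proof uses sup-norm nets, an idea from restricted isometry theory (Rudelson and Vershynin, 2008), together with leave-one-out analysis (Ma et al., 2020). Deducing uniqueness from such an inequality follows the pattern of Loh and Wainwright (2017).

Sections 2 and 3 describe the method, Section 4 states the results, and Section 5 discusses their limits. All proofs are in the appendices.

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ for the operator, Frobenius, nuclear and entrywise maximum norms. The Euclidean norm is $|\cdot|$ and the entrywise product is $\circ$. Entries are indexed by $e=(i,j)$, and $X_i$ is the $i$-th row of $X$, viewed as a column vector.

For a rank-$r$ matrix $M$ with singular vectors $U_M,V_M$, put
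$$P_M^\perp X=(I-U_MU_M^\top)X(I-V_MV_M^\top),\qquad P_M=I-P_M^\perp .$$
The range of $P_M$ is the tangent space at $M$. At the true matrix we denote it by $T$, and write $P_TX$ and $X_\perp$ for the two projections.

Constants $c,C$, and those implicit in $\lesssim$, depend only on $\tau$, the kernel and the quantities $b,f_l,f_u,l_0$ below. "With high probability" means with probability at least $1-d^{-10}$.

## 2 Low-rank quantile regression: smoothing and iterative regularization

### 2.1 The model and the smoothed loss

Let $M^*=U\Sigma V^\top\in\mathbb R^{d\times d}$ have rank $r$, and put $\sigma=\sigma_r(M^*)$. Suppose that
$$Y_e=M^*_e+\varepsilon_e,\qquad \mathbb P(\varepsilon_e\le0)=\tau\in(0,1).$$
We observe $Y_e$ when $\delta_e=1$, where $\delta_e\sim\mathrm{Bernoulli}(p)$. All the $\delta_e$ and $\varepsilon_e$ are independent. Put
$$n=dp,\qquad \omega=\sqrt{d/p}=d/\sqrt n .$$

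Let $\rho_\tau(u)=u\{\tau-\mathbb 1(u<0)\}$. For a kernel $K$ and a bandwidth $h>0$, let $\ell_h$ be the convolution of $\rho_\tau$ with $h^{-1}K(\cdot/h)$, and let $\ell_0=\rho_\tau$. Define
$$L(M)=\frac1p\sum_e\delta_e\,\ell_h(Y_e-M_e)+\frac12\sum_e(|M_e|-b)_+^2. \tag{2.1}$$
The second term is a soft form of the customary bound on the entries. The oracle estimator is
$$\hat M^{\rm ora}\in\operatorname*{argmin}_{\operatorname{rank}M\le r}L(M).$$

### 2.2 The multi-step method

We penalize $L$ by $Q_\lambda(M)=\sum_kq_\lambda(\sigma_k(M))$, under the following condition.

**(A1)** $q_\lambda(t)=\lambda^2q(t/\lambda)$ with $q(0)=0$. The derivative $q'$ is nonincreasing and $\gamma$-Lipschitz, with $q'(0)=1$. It is positive on $[0,a)$ and zero on $[a,\infty)$.

Thus $a\ge1/\gamma$. MCP has $\gamma=1/a$ and SCAD has $\gamma=1/(a-1)$.

The function $\Phi=\lambda\|\cdot\|_*-Q_\lambda$ is convex and differentiable. Starting from $\hat M^{(0)}=0$, we linearize it and solve
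$$\hat M^{(k)}\in\operatorname*{argmin}_M\Big\{L(M)+\lambda\|M\|_*-\langle\nabla\Phi(\hat M^{(k-1)}),M\rangle\Big\}. \tag{2.2}$$
The first step is nuclear-norm penalization. Later steps reduce the weight on a previously estimated singular direction from $\lambda$ to $q_\lambda'$ of its singular value. A linear correction of this kind was used by Miao, Pan and Sun (2016).

A matrix $M$ is a *stationary point* of $L+Q_\lambda$ if $\nabla\Phi(M)\in\partial L(M)+\lambda\,\partial\|M\|_*$. Equivalently, it is a fixed point of (2.2). Every local minimizer is stationary.

## 3 Algorithm

For $h>0$, the gradient of $L$ is Lipschitz with constant $1+\sup K/(ph)$. Let $\eta_0$ be the reciprocal of this constant. Program (2.2) can be solved by the proximal gradient iteration
$$M\leftarrow\mathcal S_{\eta_0\lambda}\big[M-\eta_0\{\nabla L(M)-\nabla\Phi(\hat M^{(k-1)})\}\big],$$
where $\mathcal S_t$ soft-thresholds the singular values at $t$. The method uses no rank constraint and no sample splitting. Our theory concerns exact solutions of (2.2).

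## 4 Statistical theory

We assume (A1) and the following conditions throughout.

**(B1)** Each $\varepsilon_e$ has an $l_0$-Lipschitz density bounded by $f_u$. Its value at zero, denoted by $f_e$, is at least $f_l>0$. We write $F=(f_e)$.

**(B2)** $K$ is a bounded symmetric density, supported on $[-2,2]$ and bounded away from zero on $[-1,1]$.

**(B3)** $\|M^*\|_\infty\le b-1$, and all rows of $U$ and $V$ have norm at most $\nu=\sqrt{\mu r/d}$.

### 4.1 Curvature without a tolerance term

Standard restricted strong convexity bounds for completion carry an additive tolerance of order at least $r\omega^2$. This is the size of the squared estimation error, so they cannot compare two estimators at a finer scale. The following counting inequality has no such term.

**Proposition 4.1.** Let $\chi_e$ be independent Bernoulli variables with means at least $\pi$, where $\pi\ge\nu^2\log d$. With probability at least $1-d^{-30}$, every matrix $X$ satisfies
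$$\frac1\pi\sum_e\chi_e\mathbb 1(X_e\ge1)\ \ge\ \#\{e:X_e\ge4\}-C\sqrt{\frac{\nu^2\log d}{\pi}}\,\|X\|_F^2-C\sqrt{\frac d\pi}\,\|X_\perp\|_* .$$

We apply it at dyadic scales $s$, with $\chi_e$ marking the observations whose errors have size comparable to $s$.

### 4.2 Concave regularization and the oracle risk

Define the score $S$, the population Hessian $\mathcal J:T\to T$ and the linear term $\Lambda$ by
$$S_e=\frac{\delta_e}p\{\tau-\mathbb 1(\varepsilon_e\le0)\},\qquad\mathcal JX=P_T(F\circ X),\qquad\Lambda=\mathcal J^{-1}P_TS .$$

**Theorem 4.1.** There are constants $C,c,\gamma_0>0$ with the following property. Suppose that
$$n\ge C\mu r\log d,\qquad0\le h\le c,\qquad\gamma\le\gamma_0,\qquad\lambda\ge C\omega,\qquad\sigma\ge2a\lambda,$$
and put
$$\vartheta^2=\frac\lambda\sigma+\Big(\frac{\mu r\log d}n\Big)^{1/4}+h^{1/2}+\frac{nh^4}r .$$
With high probability, for all $k\ge1$,
$$\|\hat M^{(k)}-M^*-\Lambda\|_F\lesssim\sqrt r\,(\vartheta\omega+2^{-k}\lambda). \tag{4.1}$$
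On the same event, $\hat M^{\rm ora}$ and every stationary point satisfy (4.1) without the term $2^{-k}\lambda$.

If $\vartheta\to0$ and $2^{-k}\lambda/\omega\to0$, each of these estimators $\hat M$ satisfies
$$\|\hat M-M^*\|_F^2=\{1+o_{\mathbb P}(1)\}\,\frac{\tau(1-\tau)}p\operatorname{tr}(\mathcal J^{-2}). \tag{4.2}$$

**Remark 4.1.** Take $\lambda\asymp\omega$ and $h=o\{(r/n)^{1/4}\}$. Then (4.2) holds whenever $n\gg\mu r\log d$ and $\sigma\gg\omega$, with $k$ diverging arbitrarily slowly. If $f_e\equiv f$, its leading term is $\tau(1-\tau)\,r(2d-r)/(pf^2)$.

### 4.3 Strong oracle property

For exact agreement with the oracle we assume, for a large constant $C$, that
$$n\ge C^4\mu^4(r\log d)^5,\qquad C\mu r^{5/4}\sqrt{\frac{\log d}n}\le h\le n^{-1/4}. \tag{4.3}$$
The first inequality makes the range for $h$ nonempty. Define
$$\zeta=\begin{cases}\omega\sqrt{\log d}&\text{if all }f_e\text{ are equal},\\ \omega\sqrt{\log d}+\sqrt r\,\omega^2/\sigma&\text{otherwise.}\end{cases}$$

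**Proposition 4.2.** Assume (4.3) and $\sigma\ge C\zeta$. With high probability, $\hat M^{\rm ora}$ is unique and has rank $r$, and
$$\|\hat M^{\rm ora}-M^*\|+\|\nabla L(\hat M^{\rm ora})\|\lesssim\zeta,\qquad\|\hat M^{\rm ora}-M^*\|_\infty\lesssim\frac{\mu r}d\,\zeta .$$
Moreover, for a constant $\kappa>0$ and all $D\in\mathbb R^{d\times d}$,
$$L(\hat M^{\rm ora}+D)-L(\hat M^{\rm ora})\ge\kappa\|D\|_F^2-C'\zeta\,\|P^\perp_{\hat M^{\rm ora}}D\|_* . \tag{4.4}$$

**Theorem 4.2.** Assume (4.3), $\gamma\le\gamma_0$, $\lambda\ge C\zeta$ and $\sigma\ge2a\lambda$. With high probability:

1. $\hat M^{\rm ora}$ is the only stationary point of $L+Q_\lambda$, and hence its unique global minimizer;
2. $\|\hat M^{(k)}-\hat M^{\rm ora}\|_F\lesssim2^{-k}\sqrt r\,\lambda$ for all $k\ge1$;
3. $\hat M^{(k)}$ has rank exactly $r$ for all $k\ge C\log d$.

**Remark 4.2.** An admissible $\lambda$ exists as soon as
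$$\sigma\ge C\big(\sqrt a\,r^{1/4}+a\sqrt{\log d}\big)\,\omega. \tag{4.5}$$
If the $f_e$ are all equal, the first term may be omitted. The strong oracle property here concerns the limit of the iteration. We do not claim that the iteration terminates after finitely many steps.

### 4.4 The fourth root is necessary

**Theorem 4.3.** Take $b=2$. There are constants $c_*,\gamma_1>0$, depending only on $\tau$ and $K$, with the following property. Fix a penalty satisfying (A1) with $\gamma\le\gamma_1$. Let $d\to\infty$, with $r$ a power of two, $d$ a multiple of $4r$ and $r/\log^2d\to\infty$. Suppose that (4.3) holds with $\mu=1$.

Then there are models satisfying (B1)–(B3), with $\mu=1$, Gaussian errors, $f_e\in\{2/3,1,2\}$ and
$$\sigma=c_*\sqrt a\,r^{1/4}\omega,$$
in which the following statements hold simultaneously for all $\lambda>0$, with probability tending to one.

1. The oracle is not a stationary point of $L+Q_\lambda$.
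2. Every stationary point $M$ has either the wrong rank or a singular value that is still shrunk, meaning $\sigma_r(M)<a\lambda$.

The first term of (4.5) is therefore sharp in both $r$ and $a$. In the same models, Theorem 4.1 applies with $\lambda\asymp\omega$ and $\vartheta\to0$. The procedure attains the oracle risk there, although no penalty level makes it converge to the oracle.

## 5 Discussion

Concave regularization gives both oracle properties in quantile matrix completion, at different signal strengths. First-order equivalence needs only a signal well above the noise level. Exact equivalence costs a further factor $r^{1/4}$ in the worst case, and this factor is caused by heterogeneity of the errors.

The results have several limits. The fifth power of $r$ in (4.3) comes from requiring the entrywise error of the oracle to be below the bandwidth, and we do not claim that it is optimal. Theorem 4.3 concerns this family of penalized estimators and is not an information-theoretic bound on estimating the rank. Our constants depend on the entry bound $b$. We have not treated nonuniform sampling or the matrix regression part of the conjecture.

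## Appendix A. Preliminaries and proof of Proposition 4.1

We may assume that $d$ is large and $p\ge1/d$. Each basic event below has probability at least $1-d^{-30}$, and we intersect fewer than $d^{15}$ of them.

### A.1 Standard tools

Besides the scalar and matrix Bernstein and Chernoff inequalities (Tropp, 2012), we use the following results.

- **(T1)** If $A$ has independent centered entries, bounded by $B$ and with variances at most $v$, then $\mathbb P(\|A\|\ge C\sqrt{dv}+x)\le2d\,e^{-x^2/(CB^2)}$ (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13).
- **(T2)** Let $\epsilon_e$ be independent random signs and let $\varphi_e$ be 1-Lipschitz with $\varphi_e(0)=0$. For $m\ge1$ and any bounded index set, the $L^m$-norm of $\sup_X|\sum\epsilon_e\varphi_e(X_e)|$ is at most twice that of $\sup_X|\sum\epsilon_eX_e|$ (Ledoux and Talagrand, 1991, Theorem 4.12).
- **(T3)** Let $Z$ be a supremum of absolute sums of independent centered terms, bounded by 1 and with total variance at most $v$. Then $Z\le2\mathbb EZ+C(\sqrt{vx}+x)$ with probability at least $1-e^{-x}$ (Massart, 2000).
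- **(T4)** A Euclidean ball of radius $R$ has a 1-net, in any norm $\|\cdot\|_\circ$, of log-cardinality at most $CR^2(\mathbb E\|g\|_\circ)^2$, where $g$ is standard Gaussian in that space. This is the dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3).

### A.2 Deterministic facts

Let $M$ have rank $r$. For any $D$,
$$\|M+D\|_*-\langle U_MV_M^\top,M+D\rangle\ge\|P_M^\perp D\|_* . \tag{A.1}$$
To see this, pair $M+D$ with $U_MV_M^\top+W$, where $W=P_M^\perp W$ and $\|W\|\le1$.

If also $\operatorname{rank}(M+D)\le r$, then
$$\|P_M^\perp D\|_*\le\frac{\|D\|_F^2}{2\sigma_r(M)}. \tag{A.2}$$
Indeed, for $W=P_M^\perp W$ with $\|W\|\le\sigma_r(M)$, the matrix $M$ is a best rank-$r$ approximation of $M+W$. Hence $\|D-W\|_F\ge\|W\|_F$, that is, $2\langle D,W\rangle\le\|D\|_F^2$.

Write $X\in T$ as $AV^\top+UB^\top$, with $A=XV$ and $B=(I-VV^\top)X^\top U$. Then $\|A\|_F^2+\|B\|_F^2=\|X\|_F^2$. Define the matrix of rank at most $r$
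$$\bar M(X)=(U\Sigma^{1/2}+A\Sigma^{-1/2})(V\Sigma^{1/2}+B\Sigma^{-1/2})^\top=M^*+X+A\Sigma^{-1}B^\top. \tag{A.3}$$
The nuclear norm of a product is at most half the sum of the squared Frobenius norms of its factors. Applying this to $\bar M(X)$ and to $A\Sigma^{-1}B^\top$ gives
$$\|M^*+X\|_*-\langle UV^\top,M^*+X\rangle\le\|X\|_F^2/\sigma. \tag{A.4}$$

By Lewis (1995), both $\Phi$ and $\frac\gamma2\|\cdot\|_F^2-\Phi$ are convex and differentiable. Thus $\nabla\Phi$ is $\gamma$-Lipschitz and
$$\|\nabla\Phi(M')-\nabla\Phi(M)\|_F^2\le2\gamma\{\Phi(M')-\Phi(M)-\langle\nabla\Phi(M),M'-M\rangle\}. \tag{A.5}$$
The gradient $\nabla\Phi(M)$ has the singular vectors of $M$ and singular values $\lambda-q_\lambda'(\sigma_k(M))$. It equals $\lambda U_MV_M^\top$ when $M$ has rank $r$ and $\sigma_r(M)\ge a\lambda$.

Finally, (B3) gives $\|P_TE\|_F\le\sqrt2\,\nu$ for every matrix unit $E$. Hence $\|X\|_\infty\le\sqrt2\,\nu\|X\|_F$ for $X\in T$.

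### A.3 Two probabilistic lemmas

Put $G_0=F\circ\Lambda-S$, so that $P_TG_0=0$. Put $\eta=\sqrt{\mu r\log d/n}$.

**Lemma A.1.** If $n\ge C\mu r\log d$, then with probability at least $1-d^{-30}$,
$$\|S\|+\|\Lambda\|+\|G_0\|\lesssim\omega,\qquad\|\Lambda\|_\infty\lesssim\eta .$$

*Proof.* The bound on $S$ follows from (T1). The matrix Chernoff inequality gives $\sum_e\delta_eX_e^2\le2p\|X\|_F^2$ for all $X\in T$.

For unit vectors $u,v$, both $u^\top\Lambda v$ and $u^\top(F\circ\Lambda)v$ have the form $\langle S,X\rangle$, with $X\in T$ deterministic and $\|X\|_F\lesssim1$. Given $\delta$, Hoeffding's inequality shows that they are sub-Gaussian with variance proxy $C/p$. A union bound over $1/4$-nets of the unit sphere bounds $\|\Lambda\|$ and $\|F\circ\Lambda\|$.

An entry of $\Lambda$ is $\langle S,X\rangle$ with $\|X\|_F\lesssim\nu$ and $\|X\|_\infty\lesssim\nu^2$. Bernstein's inequality bounds it by $C(\eta+\eta^2)$. ∎

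Since $\Lambda$ has rank at most $2r$, we also have $\|\Lambda\|_F^2\lesssim r\omega^2$ and $\|\Lambda\|_*\lesssim r\omega$.

**Lemma A.2.** Let the pairs $(\varphi_e,\chi_e)$ be independent. Suppose that $\chi_e$ is Bernoulli with mean at most $Cpt$, that $\varphi_e$ is a $(\chi_e/p)$-Lipschitz function with $\varphi_e(0)=0$, and that $nt\ge\log d$. With probability at least $1-d^{-30}$, all $X$ satisfy
$$\Big|\sum_e(\varphi_e-\mathbb E\varphi_e)(X_e)\Big|\lesssim\omega\sqrt t\,(\|X\|_*+1)+\|X\|_F^2/d .$$

*Proof.* Take $m=\lceil\log d\rceil$. By symmetrization, (T2) and (T1), the $L^m$-norm of the supremum over $\|X\|_*\le R$ is at most $CR\sqrt{nt}/p=CR\omega\sqrt t$. Apply Markov's inequality for each dyadic $R\in[1,2d^4]$. If $\|X\|_*>d^4$, then $\|X\|_F\ge d^3$, and the trivial bound $2d\|X\|_F/p$ suffices. ∎

### A.4 Proof of Proposition 4.1

By thinning, we may assume that all means equal $\pi$. Put $\alpha=\sqrt{\nu^2\log d/\pi}\le1$.

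If $\|X\|_F\le1/\nu$, then $\|P_TX\|_\infty\le2$. Hence
$$\#\{X_e\ge4\}\le\|X_\perp\|_F^2\le\sqrt d\,\|X_\perp\|_*,$$
and the right side of the claim is nonpositive. The same is true if $\|X\|_F\ge d^2$, because $\alpha\ge d^{-1/2}$.

It remains to treat, for $O(\log^2d)$ dyadic pairs $R\in[1/\nu,2d^2]$ and $R'\in[1/d,d^3]$, the matrices with $\|X\|_F\le R$ and $\|X_\perp\|_*\le R'$.

By (T4), the ball of radius $R$ in $T$ has a sup-norm 1-net of log-cardinality at most $CR^2\nu^2\log d$. Let $X^0$ be a net point nearest to $P_TX$, and put $g(u)=\min\{(u-2)_+,1\}$. Then
$$\mathbb 1(X_e\ge4)\le g\big((X^0+X_\perp)_e\big)\le\mathbb 1(X_e\ge1).$$

For fixed $X^0$, let $Z$ be the supremum of $|\sum_e(\chi_e-\pi)g(X^0_e+W_e)|$ over $\|W\|_F\le R$ and $\|W\|_*\le R'$. Each sum has variance at most $\pi R^2$. Separating the term $W=0$ and using symmetrization, (T2) and (T1), we get
$$\mathbb EZ\lesssim R\sqrt\pi+R'\sqrt{d\pi}.$$

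Apply (T3) with $x=C'R^2\nu^2\log d$, which is at least $C'\log d$. For large $C'$, it follows that, simultaneously for all net points and dyadic pairs,
$$Z/\pi\lesssim\alpha R^2+R'\sqrt{d/\pi}.$$
Choose $R\le2\|X\|_F$ and $R'\le2\|X_\perp\|_*+2/d$. The extra term $d^{-1}\sqrt{d/\pi}$ is at most $\alpha R^2$. ∎

### A.5 Scores and masks

Let $\bar K$ be the distribution function of $K$. As a function of $u=M_e-M^*_e$, the sampled loss at $e$ has the nondecreasing derivative
$$\psi_e(u)=\frac{\delta_e}p\Big\{\bar K\Big(\frac{u-\varepsilon_e}h\Big)-\tau\Big\}.$$
For $h=0$, replace the $\bar K$ term by $\mathbb 1(\varepsilon_e\le u)$. By (B1) and (B2),
$$|\psi_e(u)+S_e|\le\frac{\delta_e}p\mathbb 1(|\varepsilon_e|\le|u|+2h),\qquad|\mathbb E\psi_e(u)-f_eu|\lesssim u^2+h^2. \tag{A.6}$$

Fix a constant $s_0\le1$ such that all error densities exceed $f_l/2$ on $[-4s_0,4s_0]$. A *level* is an integer power of two below $s_0$. Define
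$$\chi^0_e=\delta_e\mathbb 1(|\varepsilon_e|\le h/2),\qquad\chi_e^{\pm,s}=\begin{cases}\delta_e\mathbb 1(\pm\varepsilon_e\in[3s,4s]),&s\ge h,\\ \chi_e^0,&s<h.\end{cases}$$
The mean of $\chi_e^{\pm,s}$ lies in $[\pi_s,C\pi_s]$, where $\pi_s=f_l\,p\max(s,h)/2$.

We shall use one observation repeatedly:
$$\text{if }s\ge h\text{ and }\chi_e^{\pm,s}=1,\text{ then }\psi_e\text{ makes its whole increase }1/p\text{ within }\pm[s,6s]. \tag{A.7}$$
For each $e$, at most one of $\chi^0_e$ and the masks with $s\ge h$ equals one.

## Appendix B. Proof of Theorem 4.1

**Step 1: a lower bound for the loss.** Put $t=C\eta+h$, with $C\ge1$ chosen so that $\|\Lambda\|_\infty\le t/2$. The hypotheses make $t$ as small a constant as we wish. We claim that, for all $R$,
$$L(M^*+\Lambda+R)-L(M^*+\Lambda)\ge\kappa\|R\|_F^2-C\omega\|R_\perp\|_*-C\vartheta^2r\omega^2. \tag{B.1}$$

Let $\bar v$ be $v$ clipped to $[-t,t]$. Up to an additive constant, the sampled loss at $e$ equals $-S_eu+I_e(u)+O_e(u)$, where
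$$I_e(u)=\int_0^u\{\psi_e(\bar v)+S_e\}\,dv,\qquad O_e(u)=\int_0^u\{\psi_e(v)-\psi_e(\bar v)\}\,dv\ge0 .$$
Both $O_e$ and the second term of (2.1) vanish at $M^*+\Lambda$.

*The mean of $I_e$.* By (A.6) and $\bar v^2\le t|v|$,
$$(\mathbb EI_e)(\Lambda_e+R_e)-(\mathbb EI_e)(\Lambda_e)=f_e\Lambda_eR_e+f_e\int_{\Lambda_e}^{\Lambda_e+R_e}(\bar v-\Lambda_e)\,dv+O\{(h^2+t|\Lambda_e|+t|R_e|)|R_e|\}.$$
The integral lies between $\min(R_e^2,t^2)/8$ and $R_e^2/2$. The remainders sum to at most $Cdh^2\|R\|_F+Ct(r\omega^2+\|R\|_F^2)$. The linear terms, together with $-\langle S,R\rangle$, sum to $\langle G_0,R\rangle$. This is at most $C\omega\|R_\perp\|_*$ in absolute value.

*The fluctuation of $I_e$.* By (A.6), Lemma A.2 applies with $\chi_e=\delta_e\mathbb 1(|\varepsilon_e|\le3t)$. Since $\|R\|_*\le\sqrt{2r}\|R\|_F+\|R_\perp\|_*$, the fluctuations at $\Lambda$ and $\Lambda+R$ total at most
$$C\sqrt t\,(r\omega^2+\|R\|_F^2)+C\omega\|R_\perp\|_* .$$

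*The term $O_e$.* Let $s\ge t$. By (A.7), $O_e(\Lambda_e+R_e)\ge s/p$ whenever $\chi_e^{\pm,s}=1$ and $\pm R_e\ge8s$. Apply Proposition 4.1 to $\pm R/(8s)$, multiply by $s^2$, and sum over the levels $s\ge t$. We have $\sum_s\eta/\sqrt s\lesssim\sqrt t$ and $\sum_s\sqrt s\lesssim1$. Therefore
$$\sum_eO_e(\Lambda_e+R_e)\ge c\sum_{s\ge t}s^2\#\{|R_e|\ge32s\}-C\sqrt t\,\|R\|_F^2-C\omega\|R_\perp\|_* .$$

The second term of (2.1) is at least $\frac12\sum_e(|R_e|-2b)_+^2$. For every real $u$,
$$\min(u^2,t^2)+\sum_{s\ge t}s^2\mathbb 1(|u|\ge32s)+(|u|-2b)_+^2\ge cu^2.$$
Adding the bounds and using $d^2h^4=r\omega^2\cdot nh^4/r$ proves (B.1).

**Step 2: the iterates.** Put $R^{(k)}=\hat M^{(k)}-M^*-\Lambda$ and $Z=\nabla\Phi(\hat M^{(k-1)})$. Compare the objective in (2.2) at $\hat M^{(k)}$ and at $M^*+\Lambda$. By (B.1), (A.1) and (A.4),
$$\kappa\|R^{(k)}\|_F^2+(\lambda-C\omega)\|R^{(k)}_\perp\|_*\le C\vartheta^2r\omega^2+\|Z-\lambda UV^\top\|_F\|R^{(k)}\|_F. \tag{B.2}$$
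For $k=1$ we have $Z=0$, so $\|R^{(1)}\|_F\lesssim\sqrt r(\lambda+\vartheta\omega)$.

Since $\sigma_r(M^*+\Lambda)\ge a\lambda$, we have $Q_\lambda(M^*+\Lambda)\ge Q_\lambda(M^*)$. Then (A.4) and (A.5) give
$$\|\nabla\Phi(M^*+\Lambda)-\lambda UV^\top\|_F^2\le2\gamma\lambda\|\Lambda\|_F^2/\sigma\lesssim\vartheta^2r\omega^2.$$
Also $\|Z-\nabla\Phi(M^*+\Lambda)\|_F\le\gamma\|R^{(k-1)}\|_F$. With $\gamma_0\le\min(1,\kappa/2)$, inequality (B.2) yields
$$\|R^{(k)}\|_F\le\tfrac12\|R^{(k-1)}\|_F+C\vartheta\sqrt r\,\omega .$$
This proves (4.1). Applied to a fixed point, it also proves the claim for stationary points.

**Step 3: the oracle.** Let $R=\bar M(\Lambda)-M^*-\Lambda$. By (A.3), $\|R\|_*\lesssim r\omega^2/\sigma$ and $\|R\|_F^2\lesssim r\omega^4/\sigma^2$.

The term $O_e(\Lambda_e+R_e)$ is at most $\delta_e|R_e|/p$. It vanishes unless $|R_e|\ge t/2$ and $|\varepsilon_e|\le6|R_e|$. Hence it is at most $\delta_e(7|R_e|-|\varepsilon_e|)_+/p$. This function of $R_e$ is $(7\delta_e/p)$-Lipschitz and has mean at most $CR_e^2$. Lemma A.2 with $t=1$ bounds its sum by $C\{\|R\|_F^2+\omega(\|R\|_*+1)\}$.

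The second term of (2.1) is at most $\|R\|_F^2$, and the bounds on $I_e$ in Step 1 are two-sided. It follows that
$$L(\hat M^{\rm ora})\le L(\bar M(\Lambda))\le L(M^*+\Lambda)+C\vartheta^2r\omega^2 .$$
Now put $R'=\hat M^{\rm ora}-M^*-\Lambda$. By (A.2), $\|R'_\perp\|_*\lesssim(r\omega^2+\|R'\|_F^2)/\sigma$. Substituting into (B.1) gives $\|R'\|_F\lesssim\vartheta\sqrt r\,\omega$.

**Step 4: the risk.** The quadratic form $\|\Lambda\|_F^2$ has mean $\tau(1-\tau)\operatorname{tr}(\mathcal J^{-2})/p\asymp rd/p$. Its matrix has bounded operator norm, trace $O(rd)$ and diagonal entries $O(\nu^2)$. Its variance is therefore $O\{rd\,p^{-2}(1+\nu^2/p)\}=O(rd/p^2)$. Chebyshev's inequality and (4.1) give (4.2). ∎

## Appendix C. Proofs of the results in Section 4.3

Condition (4.3) implies $rh\le1$ and $dh^2\le\omega$. It also implies that
$$\frac{\nu^2r\log^3d}{ph}=\frac{\mu r^2\log^3d}{nh}\qquad\text{and}\qquad\frac{\nu^2\zeta}h \tag{C.1}$$
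are smaller than any prescribed constant. For the second quantity, note that $\sigma\ge\zeta$ gives $\zeta\le\omega(\sqrt{\log d}+r^{1/4})$.

We choose constants in the following order. First come $C_1$ and $\kappa$, then a large $C_2$. Finally, the constants in (4.3) and in $\sigma\ge C\zeta$ are taken large in terms of $C_2$. Until the induction below is complete, implicit constants do not depend on $C_2$.

### C.1 A truncated loss

Let $\bar u$ be $u$ clipped to $[-h,h]$. Put
$$g_e(u)=\psi_e(\bar u)-f_e\bar u,\qquad\xi_e(u)=g_e(u)+S_e,\qquad\chi_e^1=\delta_e\mathbb 1(|\varepsilon_e|\le3h).$$
For $\theta\in[0,1]$ and $\Delta=M-M^*$, define
$$L_\theta(M)=\sum_e\Big\{\frac{f_e\Delta_e^2}2+\theta\int_0^{\Delta_e}g_e(u)\,du\Big\},\qquad\nabla L_\theta(M)=F\circ\Delta-\theta S+\theta\xi(\Delta). \tag{C.2}$$
The summand at $e$ has derivative $(1-\theta)f_eu+\theta\{\psi_e(\bar u)+f_e(u-\bar u)\}$, so $L_\theta$ is convex. The difference $L_1-L$ is constant on $\{\|\Delta\|_\infty\le h\}$.

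Let $M_\theta=M^*+\Delta_\theta$ minimize $L_\theta$ over matrices of rank at most $r$. Since $|g_e|\lesssim1/p$, comparison with $M^*$ gives $\|\Delta_\theta\|_F\lesssim d^2$.

**Lemma C.1.** With probability at least $1-2d^{-30}$,
$$|\langle\xi(\Delta),W\rangle|\lesssim\omega\sqrt{\log d}\,\|W\|_F$$
for all $W$ of rank at most $2r$ and all $\Delta$ of rank at most $3r$ with $\|\Delta\|_F\le d^3$.

*Proof.* Let $\|W\|_F=1$. Put $x=Crd\log d$ and $u_0=\sqrt{hp/x}$. Let $W'$ be $W$ clipped entrywise to $[-u_0,u_0]$. By (A.6), $|\xi_e|\le\chi_e^1/p+f_uh$ and $|\mathbb E\xi_e|\lesssim h^2$.

For fixed $(\Delta,W)$, Bernstein's inequality gives, with probability at least $1-2e^{-x}$,
$$|\langle\xi(\Delta),W'\rangle|\lesssim dh^2+\sqrt{hx/p}+u_0x/p\lesssim dh^2+\omega\sqrt{rh\log d}.$$
The set of pairs has a $d^{-10}$-net of log-cardinality $O(rd\log d)$, obtained by discretizing the factors. The left side is $O(d^2)$-Lipschitz in $(\Delta,W)$. The bound therefore holds uniformly.

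For the remainder, note that $\sum_e(|W_e|-u_0)_+\le1/u_0$. Lemma A.2 with $\varphi_e(u)=\chi_e^1(|u|-u_0)_+/p$ gives
$$|\langle\xi(\Delta),W-W'\rangle|\lesssim h/u_0+\omega\sqrt{rh}\lesssim\omega\sqrt{rh\log d}.$$
Now use $rh\le1$ and $dh^2\le\omega$. ∎

**Lemma C.2.** On the events of Lemmas A.1 and C.1, for every $\theta$,
$$\|\Delta_\theta-\theta\Lambda\|_F+\|\Delta_\theta\|+\|\nabla L_\theta(M_\theta)\|\lesssim\zeta_0:=\omega\sqrt{\log d}+\sqrt r\,\omega^2/\sigma .$$

*Proof.* Let $\bar M=\bar M(\theta\Lambda)$, with factors $A,B$ as in (A.3). Then $\|A\|+\|B\|\lesssim\omega$. Hence $\sigma_r(\bar M)\ge\sigma/2$ and $\|\bar M-M^*-\theta\Lambda\|_F\lesssim\zeta_0$.

The row space of $\bar M$ is spanned by the well-conditioned matrix $V+B\Sigma^{-1}$, and $G_0(V+B\Sigma^{-1})=G_0B\Sigma^{-1}$. The column space is handled in the same way. Thus $\|P_{\bar M}G_0\|_F\lesssim\sqrt r\,\omega^2/\sigma$.

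Put $D=M_\theta-\bar M$. Integrating (C.2) from $\bar M$ to $M_\theta$ and using Lemma C.1 gives
$$0\ge L_\theta(M_\theta)-L_\theta(\bar M)\ge\frac{f_l}2\|D\|_F^2-C\zeta_0\|D\|_F-C\omega\|P_{\bar M}^\perp D\|_* .$$
By (A.2), the last term is absorbed by the first. Hence $\|D\|_F\lesssim\zeta_0$, which proves the first bound. The other two follow from Lemmas A.1 and C.1 and the identity
$$\nabla L_\theta(M_\theta)=\theta G_0+F\circ(\Delta_\theta-\theta\Lambda)+\theta\xi(\Delta_\theta).\qquad∎$$

### C.2 Leaving out one row or column

Let $\theta$ range over the multiples of $d^{-10}$ in $[0,1]$, and put $\zeta_1=C_2\nu\zeta$. We describe every construction for rows. Its transpose is used for columns.

Define $L_{\theta,i}$ by deleting from (C.2) the integrals belonging to row $i$. Let $M_{\theta,i}$ be a measurable choice of its minimizer over matrices of rank at most $r$. Let $N_{\theta,i}$ be the Frobenius projection of $(M_{\theta,i}-M^*)^\top U$ onto the convex set
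$$\mathcal N=\{N\in\mathbb R^{d\times r}:\|N\|\le C_1\zeta,\ \max_j|N_j|\le2\zeta_1\}.$$
These matrices are independent of the data in row $i$.

Put $\psi_i=(\psi_{ij}(0))_j$, and for $v\in\mathbb R^d$ put
$$|v|_i^2=\sum_j\Big(1+\frac{\chi^1_{ij}}{ph}\Big)v_j^2 .$$
Conditioning on the other rows, we obtain the following bounds. They hold for all $i$, all $N'=N_{\theta,i}$, all $x\in\mathbb R^r$ and all levels $s$:
$$|Vx|_i\lesssim|x|,\qquad\sum_j\frac{\chi^0_{ij}}{ph}(Vx)_j^2\gtrsim|x|^2,\qquad|N'x|_i\lesssim\zeta|x|, \tag{C.3}$$
$$\sum_j\delta_{ij}\le2n,\qquad|V^\top\psi_i|\lesssim\nu\zeta,\qquad|N'^\top\psi_i|\lesssim\nu\zeta^2, \tag{C.4}$$
$$\sum_{j\in J}\chi_{ij}^{\pm,s}\lesssim\pi_s\#J+r\log d,\qquad\text{where }J=\{j:|(N'x)_j|\ge1/2\}. \tag{C.5}$$

For (C.3), use the matrix Chernoff inequality and (C.1).

For (C.4), use Bernstein's inequality. The vector $N'^\top\psi_i$ has mean of norm $O(\zeta\sqrt d\,h^2)=O(\nu\zeta\omega)$. Its total variance is $O(r\zeta^2/p)=O(\nu^2\zeta^2\omega^2)$, and its summands have norm at most $2\zeta_1/p=2\zeta_1\omega/\sqrt n$. The bound for $V$ is the same.

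For (C.5), Sauer's lemma for half-spaces shows that there are at most $(d+1)^{2r+2}$ sets $J$. Apply the Chernoff bound to each. There are only $O(\log d)$ distinct masks, and we also assume the conclusion of Proposition 4.1 for each of them.

The rest of the argument is deterministic. Call $\theta$ *regular* if the following three conditions hold.

- **(a)** $\|\Delta_\theta\|\le C_1\zeta$ and $\|\nabla L_\theta(M_\theta)\|\le C_1\zeta$.
- **(b)** Every row and column of $\Delta_\theta$ has norm at most $2\zeta_1$.
- **(c)** For every row $i$ there is a grid point $\theta'$ with $\|M_\theta-M_{\theta',i}\|_F\le C_2\zeta_1$, and likewise for every column.

The value $\theta=0$ is regular, since all the minimizers then equal $M^*$.

Suppose that $\theta$ is regular. Write $M=M_\theta$, $\Delta=\Delta_\theta$ and
$$N=\Delta^\top U,\qquad B=N\Sigma^{-1},\qquad A=\Delta V\Sigma^{-1}.$$
Then $\|A\|+\|B\|\lesssim\zeta/\sigma$ is small, and $\max_j|B_j|\le\nu$. Since $M^\top U\Sigma^{-1}=V+B$, the matrix $M$ has rank $r$ and its row space is spanned by $V+B$. Its column space is spanned by $U+A$, and minimality gives $P_M\nabla L_\theta(M)=0$.

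The vector $\Delta_i-NU_i=M_i-M^\top UU_i$ lies in the row space of $M$. Hence
$$\Delta_i=NU_i+(V+B)z,\qquad|z|\lesssim|\Delta_i|+\nu\zeta. \tag{C.6}$$
Together with (b) and (C.1), this gives
$$\|\Delta\|_\infty\le C\nu\zeta_1\le h/4. \tag{C.7}$$

We have $N\in\mathcal N$. By (c), for each $i$ some $N'=N_{\theta',i}$ satisfies $\|N-N'\|_F\le C_2\zeta_1$. For any $N''$ with $\|N''-N'\|_F\le m$, bounds (C.3) and (C.4) give
$$|N''x|_i\lesssim\Big(\zeta+\frac m{\sqrt{ph}}\Big)|x|,\qquad|N''^\top\psi_i|\lesssim\nu\zeta^2+\omega m. \tag{C.8}$$
Here we used $|\psi_i|\le\sqrt{2n}/p\lesssim\omega$.

**Lemma C.3.** If $\theta$ is regular and $M=M_\theta$, then for all $D$,
$$L_\theta(M+D)-L_\theta(M)\ge\kappa\|D\|_F^2-C\zeta\|P_M^\perp D\|_* . \tag{C.9}$$
If $\theta=1$, the same inequality holds for $L$.

*Proof.* For $\bar s\in\{h,s_0\}$, define
$$\Gamma_{\bar s}(D)=\sum_{s<\bar s}\sum_\pm\frac{s^2}{\pi_s}\sum_e\chi_e^{\pm,s}\mathbb 1(\pm D_e\ge8s).$$
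We first show that
$$\Gamma_{\bar s}(D)\ge c\sum_e\min(D_e^2,\bar s^2)-c'\|D\|_F^2-C\omega\|P_M^\perp D\|_*, \tag{C.10}$$
where $c'$ can be made arbitrarily small without changing $c$. If $\|D\|_F>d^2\bar s/2$, the first sum is at most $4\|D\|_F^2/d^2$ and the claim is trivial. So assume $0<\|D\|_F\le d^2\bar s/2$.

Write $P_MD=A_1(V+B)^\top+(U+A)B_1^\top$, with $\|A_1\|_F,\|B_1\|_F\le2\|D\|_F$. Put
$$E^1=A_1B^\top,\qquad E^2=AB_1^\top,\qquad X=D-E^1-E^2 .$$
Then
$$\|X_\perp\|_*\le\|P_M^\perp D\|_*,\qquad\|E^1\|_F+\|E^2\|_F\lesssim(\zeta/\sigma)\|D\|_F,$$
$$\mathbb 1(\pm D_e\ge8s)\ge\mathbb 1(\pm X_e\ge10s)-\mathbb 1(|E^1_e|\ge s)-\mathbb 1(|E_e^2|\ge s).$$
In $\Gamma_{\bar s}$, keep only the $O(\log d)$ levels in $[\|D\|_F/d^2,\|D\|_F]$.

Apply Proposition 4.1 to $\pm X/(10s)$, and note that $\sum_ss\sqrt{d/\pi_s}\lesssim\omega$. The terms involving $X$ then sum to at least
$$c\sum_e\min(X_e^2,\bar s^2)-C\Big\{d^{-2}+\Big(\frac{\nu^2\log^3d}{ph}\Big)^{1/2}\Big\}\|D\|_F^2-C\omega\|P_M^\perp D\|_* .$$

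For $E^1$, fix a row $i$ and a vector $x$. At most $16C_2^2\zeta_1^2|x|^2$ coordinates of $(N-N')x$ have absolute value $1/4$ or more. The set $J$ in (C.5) is empty unless $\zeta_1|x|\ge1/4$. Hence
$$\frac1{\pi_s}\sum_j\chi_{ij}^{\pm,s}\mathbb 1(|(Nx)_j|\ge1)\lesssim\#\{j:|(Nx)_j|\ge1/4\}+\frac{C_2^2\zeta_1^2r\log d}{ph}|x|^2 .$$
Take $x=\Sigma^{-1}(A_1)_i/s$, multiply by $s^2$, and sum over rows and retained levels. Since $\sum_ss^2\mathbb 1(|u|\ge s/4)\lesssim u^2$ and $\zeta_1/\sigma\le\nu$, the total is at most
$$C\|E^1\|_F^2+C\,\frac{C_2^2\nu^2r\log^2d}{ph}\|D\|_F^2 .$$
The same bound holds for $E^2$, using columns. Finally, $\min(D_e^2,\bar s^2)\le2\min(X_e^2,\bar s^2)+2(E_e^1+E_e^2)^2$. With (C.1), these estimates prove (C.10).

We now pass to the loss. If $\chi_e^0=1$, then $\psi_e'\ge c/(ph)$ on $[-h/2,h/2]$. By (C.7), the Bregman divergence of the sampled loss at $e$ is then at least $c\min(D_e^2,h^2)/(ph)$. This also holds for its clipped version. If instead $s\ge h$, $\chi_e^{\pm,s}=1$ and $\pm D_e\ge8s$, the divergence of the unclipped loss is at least $s/p$, by (A.7).

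The divergence of $L_\theta$ between $M$ and $M+D$ is therefore at least
$$c(1-\theta)\|D\|_F^2+c\theta\Big\{\Gamma_h(D)+\sum_e(|D_e|-2h)_+^2\Big\},$$
and that of $L$ is at least
$$c\Big\{\Gamma_{s_0}(D)+\sum_e(|D_e|-2b)_+^2\Big\}.$$
By (C.10), each is at least $\kappa\|D\|_F^2-C\omega\|P_M^\perp D\|_*$. The gradient at $M$ is normal to the tangent space and has norm at most $C_1\zeta$. For $\theta=1$, the gradients of $L$ and $L_1$ at $M$ agree. ∎

Combining (C.9) with (A.2) gives
$$L_\theta(M')-L_\theta(M)\ge\tfrac\kappa2\|M'-M\|_F^2\qquad\text{whenever }\operatorname{rank}M'\le r. \tag{C.11}$$

**Lemma C.4.** If $\theta<1$ is regular, then so is $\theta^+=\theta+d^{-10}$.

*Proof.* We first improve (b) and (c) by a factor of two.

*Row norms.* Let $v=(V+B)z$, as in (C.6). Row $i$ of $\nabla L_\theta(M)$ is orthogonal to $v$. Its $j$-th entry is $\theta\psi_{ij}(0)+m_j\Delta_{ij}$. By (C.7), the secant slopes $m_j$ satisfy
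$$1-\theta+\frac{\theta\chi_{ij}^0}{ph}\lesssim m_j\lesssim1+\frac{\chi^1_{ij}}{ph}.$$
Apply (C.8) to $N$, with $m=C_2\zeta_1$. It gives
$$|Nx|_i\lesssim\zeta|x|,\qquad|Bz|_i\lesssim(\zeta/\sigma)|z|,\qquad|B^\top\psi_i|\lesssim\nu\zeta .$$
Together with (C.3) and (C.4), these yield
$$|z|^2\lesssim\sum_jm_jv_j^2=-\theta\langle\psi_i,v\rangle-\sum_jm_jv_j(NU_i)_j\lesssim\nu\zeta|z| .$$
Thus $|z|+|\Delta_i|\lesssim\nu\zeta$. For $C_2$ large, $|\Delta_i|\le\zeta_1$.

*Stability.* Put $M'=M_{\theta,i}$, $\Delta'=M'-M^*$, $D=M'-M$ and $\Psi(v)=\sum_j\int_0^{v_j}g_{ij}(u)\,du$. Minimality of $M'$ and (C.11) give
$$\tfrac\kappa2\|D\|_F^2\le|\Psi(\Delta_i')-\Psi(\Delta_i)|. \tag{C.12}$$
By (C.4), $\Psi$ is $C\omega$-Lipschitz. Hence $\|D\|_F\lesssim\omega$ and $\|\Delta'\|\lesssim\zeta$.

Replacing row $i$ of $M'$ by $M'^\top UU_i$ does not increase the rank. The loss of that row in $L_{\theta,i}$ is the quadratic $\sum_jf_{ij}\Delta_{ij}'^2/2$. Minimality therefore implies $|\Delta'_i|\lesssim|\Delta'^\top UU_i|\lesssim\nu\zeta$.

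The representation (C.6) also applies to $M'$. Consequently, both $\Delta_i$ and $\Delta_i'$ have the form $Vz+N''x$, where $|z|\lesssim\nu\zeta$, $|x|\lesssim\nu$ and $N''$ is $\Delta^\top U$ or $\Delta'^\top U$. In both cases,
$$\|N''-N'\|_F\le m:=C_2\zeta_1+\|D\|_F .$$
The Lipschitz bound on $g_{ij}$ gives $|\Psi(v)|\lesssim|\langle\psi_i,v\rangle|+|v|_i^2$. Then (C.3), (C.4), (C.8) and (C.12) yield
$$\|D\|_F^2\lesssim\nu^2\zeta^2+\nu\omega m+\frac{\nu^2}{ph}m^2 .$$
We have $\nu\omega C_2\zeta_1\le\zeta_1^2$, and $C_2^2\nu^2/(ph)$ is small. Hence $\|D\|_F\lesssim\zeta_1$. For $C_2$ large, $\|D\|_F\le C_2\zeta_1/2$.

*Passing to $\theta^+$.* The function $L_{\theta^+}-L_\theta$ is $O(d^{-8})$-Lipschitz. By (C.11), $\|M_{\theta^+}-M_\theta\|_F\lesssim d^{-8}$. Since $\zeta_1\ge1$, conditions (b) and (c) hold at $\theta^+$.

If the $f_e$ are not all equal, condition (a) is Lemma C.2. Suppose instead that $f_e\equiv f$. We know that $\sigma_r(M_{\theta^+})\ge\sigma/2$, so $G=\nabla L_{\theta^+}(M_{\theta^+})$ is normal to the tangent space at $M_{\theta^+}$. By (C.2),
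$$M_{\theta^+}-G/f=M^*+E,\qquad E=\theta^+\{S-\xi(\Delta_{\theta^+})\}/f,\qquad\|E\|\lesssim\omega\sqrt{\log d}.$$
The nonzero singular values of the left side are those of $M_{\theta^+}$ together with those of $G/f$. At most $r$ singular values of the right side exceed $\|E\|$, and $M_{\theta^+}$ already supplies $r$. Thus $\|G\|\le f\|E\|$ and $\|\Delta_{\theta^+}\|\le2\|E\|$. This proves (a). ∎

### C.3 Proof of Proposition 4.2

By induction, $\theta=1$ is regular. Lemma C.3 and (A.2) give (C.11) with $L$ in place of $L_\theta$. Hence $M_1$ is the unique minimizer of $L$ over matrices of rank at most $r$. The stated bounds are (a), (C.7) and (C.9). ∎

### C.4 Proof of Theorem 4.2

Write $M=\hat M^{\rm ora}$ and $D^{(k)}=\hat M^{(k)}-M$. Since $\sigma_r(M)\ge\sigma-C_1\zeta\ge a\lambda$, we have $\nabla\Phi(M)=\lambda U_MV_M^\top$.

Compare the objective in (2.2) at $\hat M^{(k)}$ and at $M$. By (4.4) and (A.1),
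$$\kappa\|D^{(k)}\|_F^2+(\lambda-C'\zeta)\|P_M^\perp D^{(k)}\|_*\le\|\nabla\Phi(\hat M^{(k-1)})-\nabla\Phi(M)\|_F\|D^{(k)}\|_F .$$
Thus $\|D^{(1)}\|_F\le\sqrt r\lambda/\kappa$. For $\gamma_0\le\kappa/2$, we also get $\|D^{(k)}\|_F\le\frac12\|D^{(k-1)}\|_F$. This contraction holds whatever the previous iterate is, so $M$ is the unique fixed point. This proves statements 1 and 2.

The matrix $\nabla\Phi(\hat M^{(k-1)})-\nabla L(\hat M^{(k)})$ belongs to $\lambda\,\partial\|\hat M^{(k)}\|_*$. It therefore has at least $\operatorname{rank}\hat M^{(k)}$ singular values equal to $\lambda$. Since $\nabla L$ is $O(d)$-Lipschitz, its operator distance from the rank-$r$ matrix $\nabla\Phi(M)$ is at most
$$C_1\zeta+Cd\,2^{-k}\sqrt r\,\lambda .$$
For $k\ge C\log d$ this is less than $\lambda$, so $\operatorname{rank}\hat M^{(k)}\le r$. Weyl's inequality and statement 2 give the reverse inequality. ∎

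## Appendix D. Proof of Theorem 4.3

**Step 1: the model.** Divide the indices into $r$ blocks of size $m=d/r$. Choose sign vectors $y,z\in\{\pm1\}^d$ so that the four values of $(y_i,z_i)$ occur equally often in each block. Put $Z=\operatorname{diag}(z)$.

Let $U$ consist of the normalized block indicators. Let $H^0$ be an $r\times r$ Hadamard matrix and put $V=U(H^0)^\top/\sqrt r$. Then $\mu=1$ and $U^\top y=V^\top y=0$. Moreover, $UV^\top=\sqrt r\,H/d$, where $H$ is the sign matrix obtained by expanding each entry of $H^0$ to an $m\times m$ block.

For a fixed $\beta$, set
$$M^*=\sigma UV^\top,\qquad\sigma=\beta r^{1/4}\omega,\qquad\frac1{f_{ij}}=1+\frac{z_i}4(1+y_iy_jH_{ij}).$$
Let $\varepsilon_e$ be Gaussian, with $\tau$-quantile zero and density $f_e$ at zero. Conditions (B1) and (B3) hold for large $d$, because $\|M^*\|_\infty=\beta r^{3/4}/\sqrt n\to0$.

Since $r/\log^2d\to\infty$, we have $\zeta=\{1+o(1)\}\sqrt r\,\omega^2/\sigma$ and $\zeta/\sigma\to\beta^{-2}$. Appendix C therefore applies when $\beta$ exceeds a constant. Write $M=\hat M^{\rm ora}=M^*+\Delta$ and
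$$G=\nabla L(M)=F\circ\Delta-S+\xi(\Delta).$$

**Step 2: a test matrix.** Define $W_{ij}=y_iy_j/(df_{ij})$. Then
$$W=W^0+\frac{ZUV^\top}{4\sqrt r},\qquad W^0=\frac{(I+Z/4)yy^\top}d .$$
Here $\|W^0\|_*\le2$, $\|W\|_F\le2$ and $\operatorname{rank}W\le2r$. Since $F\circ W=yy^\top/d$, Lemma C.1 and Chebyshev's inequality give
$$\langle G,W\rangle=y^\top\Delta y/d+O_{\mathbb P}(\omega\sqrt{\log d}).$$

The rank-$r$ matrix $M$ satisfies $M=MV(U^\top MV)^{-1}U^\top M$. As $y$ is orthogonal to $U$ and $V$,
$$|y^\top\Delta y|/d\le\|\Delta\|^2/(\sigma-\|\Delta\|)\lesssim\zeta^2/\sigma .$$
Consequently,
$$|\langle G,W\rangle|\le\{C\beta^{-2}+o_{\mathbb P}(1)\}\,\zeta. \tag{D.1}$$

Next, $GM^\top=0$ gives the exact identity $GV=-G\Delta^\top U/\sigma$. By Lemmas C.1 and C.2, both $\|U^\top Z(G-G_0)\|_F$ and $\|U^\top(\Delta-\Lambda)\|_F$ are $O(\zeta)=o(\sqrt r\,\omega)$. Hence
$$-\sigma\langle G,ZUV^\top\rangle=\langle U^\top ZG,U^\top\Delta\rangle=\langle U^\top ZG_0,U^\top\Lambda\rangle+o_{\mathbb P}(r\omega^2). \tag{D.2}$$

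**Step 3: the quadratic term.** The space $T$ consists of the matrices that have the additive form $u_i+v_j$ on each $m\times m$ block. Within any block, the average of $f_{ij}$ down a column is $7/6$, and that of $z_if_{ij}$ is $-1/3$.

On each block define $\tilde\Lambda_{ij}=u_i+v_j$, where, with sums over the block,
$$u_i=\frac{\sum_jS_{ij}}{\sum_jf_{ij}},\qquad v_j=\frac6{7m}\sum_iS_{ij}.$$
The row and column averages of $F\circ\tilde\Lambda-S$ on this block are $m^{-1}\sum_jf_{ij}v_j$ and $m^{-1}\sum_if_{ij}u_i$. Each has second moment $O\{1/(pm^2)\}$. Summing over the blocks gives
$$\mathbb E\|\tilde\Lambda-\Lambda\|_F^2\lesssim\mathbb E\|P_T(F\circ\tilde\Lambda-S)\|_F^2\lesssim r^2/p=o(r\omega^2).$$
We may therefore replace $\Lambda$ by $\tilde\Lambda$ in (D.2), including inside $G_0$.

Multiplication by $U^\top$ takes $\sqrt m$ times the column averages within blocks. The contributions of the $u_i$ to these averages again have expected squared Frobenius norm $O(r^2/p)$. Up to $o_{\mathbb P}(r\omega^2)$, the inner product in (D.2) is thus a sum of $rd$ independent terms
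$$m\,v_j\Big(-\frac{v_j}3-\frac1m\sum_iz_iS_{ij}\Big),$$
one for each column and each block of rows.

All entries of $S$ have variance $\tau(1-\tau)/p$, and $\sum_iz_i=0$ on each block. Each term therefore has mean $-\frac13(\frac67)^2\tau(1-\tau)/p$. Its variance is $O(p^{-2})$, because $mp\ge1$. By Chebyshev's inequality,
$$\langle U^\top ZG_0,U^\top\Lambda\rangle=-\Big\{\frac{12}{49}\tau(1-\tau)+o_{\mathbb P}(1)\Big\}r\omega^2 .$$

Combining this with (D.1), (D.2) and the decomposition of $W$ gives
$$2\|G\|\ge|\langle G,W^0\rangle|\ge\Big\{\frac3{49}\tau(1-\tau)-C\beta^{-2}-o_{\mathbb P}(1)\Big\}\frac{\sqrt r\,\omega^2}\sigma .$$
Hence there are constants $c_1,\beta_0>0$ such that, for every fixed $\beta\ge\beta_0$, with probability tending to one,
$$\|G\|\ge c_1\sigma/\beta^2. \tag{D.3}$$

**Step 4: failure of stationarity.** Suppose that $M$ is stationary for some $\lambda$. Since $P_MG=0$, the tangent part of the stationarity condition forces $q_\lambda'(\sigma_r(M))=0$. Thus $a\lambda\le\sigma_r(M)\le2\sigma$. The normal part forces $\|G\|\le\lambda$. By (D.3), these imply $\beta^2\ge c_1a/2$.

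Take $c_*=\sqrt{c_1}/2$ and $\beta=c_*\sqrt a$. Since $a\ge1/\gamma_1$, we have $\beta\ge\beta_0$ when $\gamma_1$ is small. But $\beta^2=c_1a/4$, a contradiction. This proves statement 1.

Finally, let $M'$ be a stationary point of rank $r$ with $\sigma_r(M')\ge a\lambda$. Then $\nabla L(M')$ is normal to the tangent space at $M'$, with norm at most $\lambda\le\sigma_r(M')/a$. Convexity and (A.2) give
$$L(M')-L(M)\le\frac{\|M'-M\|_F^2}{2a}.$$
On the other hand, (C.11) for $L$ gives $L(M')-L(M)\ge\frac\kappa2\|M'-M\|_F^2$. If $\gamma_1<\kappa$, it follows that $M'=M$, contradicting statement 1. This proves statement 2. ∎

## References

- Alquier, P., Cottet, V. and Lecué, G. (2019). Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. *Ann. Statist.* 47.
- Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44.
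- Belloni, A., Chen, M., Madrid Padilla, O. H. and Wang, Z. (2023). High-dimensional latent panel quantile regression with an application to asset pricing. *Ann. Statist.* 51.
- Cai, J.-F., Lu, X. and You, J. (2026). Near-optimal nonconvex matrix completion. arXiv:2609.17048.
- Candès, E. J. and Tao, T. (2010). The power of convex relaxation: near-optimal matrix completion. *IEEE Trans. Inform. Theory* 56.
- Chen, L., Dolado, J. J. and Gonzalo, J. (2021). Quantile factor models. *Econometrica* 89.
- Chen, Y., Fan, J., Ma, C. and Yan, Y. (2019). Inference and uncertainty quantification for noisy matrix completion. *Proc. Natl. Acad. Sci.* 116.
- Elsener, A. and van de Geer, S. (2018). Robust low-rank matrix estimation. *Ann. Statist.* 46.
- Fernandes, M., Guerre, E. and Horta, E. (2021). Smoothing quantile regressions. *J. Bus. Econom. Statist.* 39.
- Gui, H., Han, J. and Gu, Q. (2016). Towards faster rates and oracle property for low-rank matrix estimation. *ICML*.
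- Hariri, E. (2026). Optimal matrix completion. arXiv:2611.40571.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Lewis, A. S. (1995). The convex analysis of unitarily invariant matrix functions. *J. Convex Anal.* 2.
- Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: a case for nonconvex regularization. *Ann. Statist.* 45.
- Ma, C., Wang, K., Chi, Y. and Chen, Y. (2020). Implicit regularization in nonconvex statistical estimation. *Found. Comput. Math.* 20.
- Massart, P. (2000). About the constants in Talagrand's concentration inequalities for empirical processes. *Ann. Probab.* 28.
- Miao, W., Pan, S. and Sun, D. (2016). A rank-corrected procedure for matrix completion with fixed basis coefficients. *Math. Program.* 159.
- Rudelson, M. and Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.* 61.
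- Tan, K. M., Wang, L. and Zhou, W.-X. (2022). High-dimensional quantile regression: convolution smoothing and concave regularization. *J. R. Stat. Soc. B* 84. arXiv:2109.05640.
- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Wang, B. and Fan, J. (2022). Robust matrix completion with heavy-tailed noise. arXiv:2206.04276.
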